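\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\D}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{General $H$-theorem in Discrete Time\\ and Its Sharp Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gorban's general $H$-theorem says that a convex function is a Lyapunov function for all master equations with a given positive equilibrium exactly when it satisfies the partial equilibria criterion. We prove that the same criterion gives the $H$-theorem for two large classes of discrete-time chains with this equilibrium. The first class is defined by the inequalities $a_{jj}+a_{kk}\geq 1$, $j\neq k$, for the holding probabilities. It contains all lazy chains, reversible or not. The second is defined by a spectral condition and contains all reversible chains without negative eigenvalues, in particular the square of any reversible chain. Neither threshold can be lowered, for any number $n\geq2$ of states and any positive equilibrium, even for convex functions. The proof shows that one step of such a chain, applied to a given distribution, is a sequence of at most $n(n-1)/2$ partial equilibrations of pairs of states. For generalized mass action law kinetics with complex balance we obtain the $H$-theorem for the explicit Euler scheme, under bounds on the time step that do not depend on the Lyapunov function. For convex lower semicontinuous functionals we extend the criterion to Markov semigroups, and to lazy or self-adjoint nonnegative Markov operators, on arbitrary probability spaces.
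\end{abstract}

\section{The Problem}

R\'enyi \cite{Renyi}, Csisz\'ar \cite{Csiszar} and Morimoto \cite{Morimoto} introduced the $f$-divergences
\[
H_h(P)=\sum_i p_i^*\,h(p_i/p_i^*),
\]
where $h$ is convex and $P^*$ is a positive equilibrium. These functions have two monotonicity properties. They do not increase along solutions of any master equation with equilibrium $P^*$ (the $H$-theorem). They also satisfy
\begin{equation}\label{DPI}
H(AP)\leq H(P)
\end{equation}
for every stochastic matrix $A$ with $AP^*=P^*$ (the data processing lemma).

Gorban \cite{G14} described all convex functions with the first property, the \emph{universal Lyapunov functions}. By his general $H$-theorem, they are the functions that satisfy the \emph{partial equilibria criterion}: when only $p_j$ and $p_k$ are allowed to vary, a minimum is attained at $p_j/p_j^*=p_k/p_k^*$. The proof rests on the local equivalence of general and reversible Markov kinetics \cite{G13}. The same paper treats the Generalized Mass Action Law (GMAL) and observes that convexity can be weakened. Large families of nonlinear universal Lyapunov functions were constructed later \cite{G19}.

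Lostaglio and Korzekwa \cite{LK}, extending work of Zylka \cite{Zylka}, obtained a global form of the local equivalence. Every change of a distribution that time-dependent master equations with equilibrium $P^*$ can produce can also be produced by a sequence of partial equilibrations of pairs. This settles the continuous-time linear problem without any appeal to convexity.

All these results assume a continuous trajectory. Data processing, Monte Carlo algorithms and numerical schemes make finite jumps, and a universal Lyapunov function can increase in a jump (Section~\ref{sec:ex}). So we need to know for which matrices the criterion still implies (\ref{DPI}). Two positive answers were available. One covers products of matrices $e^{tQ}$, where $Q$ generates a master equation with equilibrium $P^*$. The other covers jumps that preserve the order of the ratios $p_i/p_i^*$ \cite{Perry,LK}. The classical decomposition of majorization into transfers between pairs \cite{MOA} does not help, because its transfers and permutations may cross the partial equilibria. General jumps can be approximated by partial equilibrations if an auxiliary memory is added \cite{Recall}, but $H$ is not defined on the enlarged system.

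In this paper we prove that the partial equilibria criterion implies (\ref{DPI}) for all $P$ whenever $AP^*=P^*$ and one of the following holds:
\begin{itemize}
\item $a_{jj}+a_{kk}\geq1$ for all $j\neq k$;
\item $A$ obeys detailed balance and has no negative eigenvalues.
\end{itemize}
The second condition has a version without detailed balance. Both thresholds are optimal for every $P^*$. The continuous-time theorem is recovered as the limit of small steps, since $I+\tau Q$ satisfies the first condition for small $\tau$.

The main tool is a finite decomposition theorem (Section~\ref{sec:dec}), from which the $H$-theorem follows (Section~\ref{sec:H}). Section~\ref{sec:ex} proves optimality. Section~\ref{sec:GMAL} treats nonlinear kinetics and Section~\ref{sec:gen} treats general state spaces.

\section{Two Conditions on a Stochastic Matrix and the Finite Decomposition Theorem}\label{sec:dec}

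Fix a positive distribution $P^*$ on the states $1,\ldots,n$. Distributions are columns, $e_i$ are the coordinate vectors, and $(\cdot,\cdot)$ is the standard inner product. We write
\[
x_i(P)=p_i/p_i^* .
\]
The symbol $\Delta$ denotes either the simplex of distributions or its relative interior. All statements hold for both choices. A matrix $A=(a_{ij})$ is \emph{$P^*$-stochastic} if $a_{ij}\geq0$, its columns sum to one, and $AP^*=P^*$. It is \emph{lazy} if all $a_{ii}\geq1/2$, and \emph{reversible} if $a_{ij}p_j^*=a_{ji}p_i^*$.

Let $E_{jk}$ be the matrix that redistributes the mass $p_j+p_k$ between $j$ and $k$ in the ratio $p_j^*:p_k^*$ and leaves the other coordinates unchanged. Thus $E_{jk}P$ is the partial equilibrium of the pair.

\begin{definition}
An \emph{equilibration step} on $\{j,k\}$ is a passage from $P$ to a point of the segment $[P,E_{jk}P]$. Equivalently, after naming the two states suitably,
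\[
P'=P+m(e_k-e_j),\qquad m\geq0,\qquad x_j(P')\geq x_k(P').
\]
\end{definition}

Equilibration steps and $P^*$-stochastic matrices map $\Delta$ into itself.

The equilibrium fluxes $a_{ij}p_j^*$ along the edges $j\to i$, $j\neq i$, have equal inflow and outflow at every state. They are therefore a sum of constant fluxes $w_C>0$ around finitely many simple directed cycles $C$ of length at least two (see, for example, \cite{G13}). Fix such a \emph{cycle decomposition}. Within a cycle, $i^-$ denotes the predecessor of $i$. Then
\begin{equation}\label{cyc}
(AP)_i=p_i-\sum_{C\ni i}w_C\,\bigl(x_i(P)-x_{i^-}(P)\bigr),\qquad
w_i:=\sum_{C\ni i}w_C=(1-a_{ii})p_i^* .
\end{equation}
Two different states are \emph{linked} if they lie on a common cycle of the decomposition. Define a symmetric positive semidefinite matrix $K$ by
\begin{equation}\label{K}
(f,Kf)=2\sum_C w_C\sum_{i\in C}(f_i-\bar f_C)^2,
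\end{equation}
where $\bar f_C$ is the arithmetic mean of $f$ on $C$. Our two conditions are:
\begin{itemize}
\item[(C1)] $a_{jj}+a_{kk}\geq1$ for all linked $j,k$;
\item[(C2)] $(f,Kf)\leq\sum_i p_i^*f_i^2$ for all $f\in\R^n$.
\end{itemize}

A lazy matrix satisfies both, because $(f,Kf)\leq2\sum_iw_if_i^2$. For a reversible matrix we always use the decomposition into cycles of length two. Then the linked pairs are the edges of the transition graph, and
\[
(f,Kf)=\sum_{i<j}a_{ij}p_j^*(f_i-f_j)^2=\sum_ip_i^*f_i\,\bigl(f-A^Tf\bigr)_i .
\]
In this case (C2) says precisely that $A$ has no negative eigenvalues.

\begin{theorem}[Finite decomposition]\label{thm:dec}
Let a $P^*$-stochastic matrix $A$ have a cycle decomposition that satisfies (C1) or (C2). Then for every $P\in\Delta$ the distribution $AP$ is obtained from $P$ by a finite sequence of equilibration steps. Only linked pairs are used, and each of them at most once.
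\end{theorem}

We first split the jump into transfers between pairs and then put the transfers in a suitable order. The splitting cuts the cycles at each level of $x$. Cuts of this kind were used in \cite{Gopal} to prove the classical $H$-theorem under complex balance. What we need in addition are estimates for every \emph{subfamily} of the transfers.

\begin{lemma}\label{lem:transfers}
Let simple cycles $C$ with weights $w_C>0$ be given on a finite set, and let $x$ be a nonnegative vector on this set. There are a set $T$ of ordered linked pairs $(j,k)$ with $x_j>x_k$, and numbers $m_{jk}>0$, with the following properties. For $S\subseteq T$ put
\[
g(S)=\sum_{(j,k)\in S}m_{jk}(e_j-e_k),\qquad \delta(S)=\max_{(j,k)\in S}(x_j-x_k),\qquad\delta(\emptyset)=0.
\]
Then
\begin{align}
&g_i(T)=\sum_{C\ni i}w_C(x_i-x_{i^-}),\label{g1}\\
&|g_i(S)|\leq w_i\,\delta(S),\qquad g_i(S)\leq w_ix_i,\label{g2}\\
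&(g(S),x)\geq0,\qquad (g(S),f)^2\leq (g(S),x)\,(f,Kf)\quad\text{for all }f.\label{g3}
\end{align}
\end{lemma}

\begin{proof}
Fix a cycle $C$. Call $j\in C$ a donor if $x_{j^-}<x_j$, and call $k\in C$ a receiver if $x_k<x_{k^-}$. A donor is active at the levels $c\in(x_{j^-},x_j)$, and a receiver at the levels $c\in(x_k,x_{k^-})$.

Let $c$ differ from all coordinates of $x$. In one turn around $C$ the level $c$ is crossed equally often upwards and downwards. So there are as many active donors as active receivers. Match them, using one matching on each interval between consecutive values of $x$. Let $I^C_{jk}$ be the set of levels at which the donor $j$ is matched to the receiver $k$. It is a finite union of intervals, and
\begin{equation}\label{incl}
I^C_{jk}\subseteq(x_k,x_j).
\end{equation}
For all other pairs put $I^C_{jk}=\emptyset$. With $|\cdot|$ denoting length, define
\[
m_{jk}=\sum_Cw_C|I_{jk}^C|,\qquad T=\{(j,k):m_{jk}>0\}.
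\]

Take $S\subseteq T$. For $i\in C$ let $L_i$ be the union of the sets $I^C_{jk}$ over the pairs $(j,k)\in S$ that contain $i$. This union is disjoint. Put $\lambda_i=|L_i|$. The contribution $g^C$ of the cycle to $g(S)$ has coordinates $w_C\lambda_j$ at donors, $-w_C\lambda_k$ at receivers, and zero elsewhere. These coordinates sum to zero.

For $S=T$ we have $\lambda_i=|x_i-x_{i^-}|$, which gives (\ref{g1}). For general $S$, (\ref{incl}) shows that $L_j\subseteq(x_j-\delta(S),x_j)\cap(0,x_j)$ for a donor and $L_k\subseteq(x_k,x_k+\delta(S))$ for a receiver. Summing over the cycles gives (\ref{g2}).

Since $L_j$ lies below $x_j$ and $L_k$ lies above $x_k$,
\[
\int_{L_j}c\,\D c\leq\lambda_jx_j-\frac{\lambda_j^2}{2},\qquad
\int_{L_k}c\,\D c\geq\lambda_kx_k+\frac{\lambda_k^2}{2}.
\]
The sum of the first integrals over the donors equals the sum of the second integrals over the receivers. Indeed, both are the sum of $\int_{I^C_{jk}}c\,\D c$ over $(j,k)\in S$. Hence
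\[
\frac{|g^C|^2}{2w_C}\leq (g^C,x).
\]
In particular $(g(S),x)\geq0$. Finally, the Cauchy--Schwarz inequality gives
\[
(g(S),f)^2=\Bigl(\sum_C\sum_{i\in C}g_i^C(f_i-\bar f_C)\Bigr)^2
\leq\Bigl(\sum_C\frac{|g^C|^2}{2w_C}\Bigr)(f,Kf)\leq(g(S),x)(f,Kf).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Apply Lemma~\ref{lem:transfers} with $x=x(P)$, and put $P_S=P-g(S)$. Then $P_\emptyset=P$, and $P_T=AP$ by (\ref{cyc}) and (\ref{g1}). We claim that
\begin{equation}\label{claim}
\text{every nonempty }S\subseteq T\text{ contains a pair }(j,k)\text{ with }x_j(P_S)\geq x_k(P_S).
\end{equation}

Assume (C1), and take a pair $(j,k)\in S$ with $x_j-x_k=\delta(S)$. By (\ref{g2}),
\[
x_j(P_S)-x_k(P_S)\geq\delta(S)\Bigl(1-\frac{w_j}{p_j^*}-\frac{w_k}{p_k^*}\Bigr)=\delta(S)\,(a_{jj}+a_{kk}-1)\geq0 .
\]

Assume (C2). Put $g=g(S)$ and $f_i=g_i/p_i^*$, so that $(g,f)=\sum_ip_i^*f_i^2$. From (\ref{g3}) and (C2) we get $(g,f)^2\leq(g,x)(g,f)$, and therefore $(g,f)\leq(g,x)$. Thus
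\[
\sum_{(j,k)\in S}m_{jk}\bigl(x_j(P_S)-x_k(P_S)\bigr)=(g,x-f)\geq0,
\]
and at least one term is nonnegative. This proves (\ref{claim}).

Now order $T$ from the end. Put last a pair given by (\ref{claim}) for $S=T$, delete it, and repeat with the remaining set. Let $S$ be an initial segment of the resulting list and $(j,k)$ its last pair. Then
\[
P_S=P_{S\setminus\{(j,k)\}}+m_{jk}(e_k-e_j),\qquad x_j(P_S)\geq x_k(P_S).
\]
By induction along the list, all these points belong to $\Delta$ and all the passages are equilibration steps. An unordered pair occurs in $T$ at most once, because $x_j>x_k$ on $T$.
\end{proof}

Under (C1) the proof gives an explicit rule: perform the transfers in the order of increasing initial gaps $x_j-x_k$.

\section{General $H$-Theorem}\label{sec:H}

We allow a prescribed mechanism, that is, an undirected graph $G$ on the states. A $P^*$-stochastic matrix is \emph{carried by $G$} if it has a cycle decomposition whose linked pairs are all edges of $G$. Conditions (C1) and (C2) then refer to this decomposition. The same definition applies to a master equation $\D P/\D t=QP$ with $QP^*=0$, through its fluxes $q_{ij}p_j^*$.

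The complete graph carries every chain. This is the setting of Theorem~1 in \cite{G14}. A reversible chain is also carried by its own transition graph.

\begin{definition}[Partial equilibria criterion]\label{def:PEC}
A function $H:\Delta\to\R\cup\{+\infty\}$ satisfies the criterion on $G$ if it does not increase in any equilibration step on an edge of $G$.
\end{definition}

For convex $H$ this is equivalent to $H(E_{jk}P)\leq H(P)$ for all $P$ and all edges $\{j,k\}$, which is Gorban's criterion.

\begin{theorem}[General $H$-theorem in continuous and discrete time]\label{thm:H}
For a lower semicontinuous function $H:\Delta\to\R\cup\{+\infty\}$ the following are equivalent.
\begin{enumerate}
\item[(a)] $H$ satisfies the partial equilibria criterion on $G$.
\item[(b)] $H$ is nonincreasing along the solutions of every master equation with equilibrium $P^*$ carried by $G$.
\item[(c)] $H(AP)\leq H(P)$ for all $P\in\Delta$ and every $P^*$-stochastic matrix $A$ that is carried by $G$ and satisfies (C1).
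\item[(d)] The same holds with (C2) in place of (C1).
\end{enumerate}
The equivalence of (a), (c) and (d) holds for an arbitrary function $H$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:dec} shows that (a) implies (c) and (d). Conversely, an equilibration step is the action of $A=(1-\theta)I+\theta E_{jk}$ with $\theta\in[0,1]$. This matrix is reversible, its eigenvalues are $1$ and $1-\theta$, and $a_{jj}+a_{kk}=2-\theta$. So each of (c) and (d) implies (a).

Assume (c), and let $Q$ be as in (b). For large $r$ the matrix $I+tQ/r$ is $P^*$-stochastic, lazy and carried by $G$. Hence $H((I+tQ/r)^rP)\leq H(P)$. Letting $r\to\infty$ and using lower semicontinuity, we obtain (b).

Assume (b), and take $Q=E_{jk}-I$. The solution starting at $P$ runs through the segment $[P,E_{jk}P)$ and tends to its end. Together with lower semicontinuity at that end, this gives (a).
\end{proof}

A finite convex function is continuous on the positive distributions. So the equivalence of (a) and (b) contains the theorem of \cite{G14}. The new assertions are (c) and (d). For the complete graph they have the following consequences.

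\begin{corollary}\label{cor:main}
Let $H$ be a lower semicontinuous Lyapunov function for all master equations with equilibrium $P^*$, and let $P\in\Delta$.
\begin{enumerate}
\item $H\bigl(\tfrac12(P+AP)\bigr)\leq H(P)$ for every $P^*$-stochastic matrix $A$.
\item $H(A^2P)\leq H(P)$ for every reversible $P^*$-stochastic matrix $A$.
\item Let $B=(b_{yi})$ be a channel into a finite alphabet, with $(BP^*)_y>0$ for all $y$. Let $A$ be this channel followed by its Bayes inverse for the prior $P^*$, that is, $a_{ij}=\sum_yp_i^*b_{yi}b_{yj}/(BP^*)_y$. Then $H(AP)\leq H(P)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The matrix $(I+A)/2$ is lazy. The square of a reversible matrix is reversible and has nonnegative eigenvalues. In the third case $(a_{ij}p_j^*)$ is a Gram matrix, so $A$ is reversible and has nonnegative eigenvalues.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A Lazy Cycle}

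Let $P^*$ be uniform on three states. Let $A=(I+\Pi)/2$, where $\Pi$ is the shift $1\to2\to3\to1$. This matrix is not a product of exponentials $e^{tQ}$ with $QP^*=0$. Indeed, all factors would have positive diagonals, so the support of each would lie in the support of $A$. But a nontrivial factor has two mutually reverse transitions, and $A$ has none.

Take $P=(3,2,0)$, omitting the normalizing factor $1/5$. Then $AP=(\frac32,\frac52,1)$. The straight path from $P$ to $AP$ is $(3-3t,\,2+t,\,2t)$, $0\leq t\leq\frac12$. The universal Lyapunov function $\max_ip_i$ increases on it for $t>\frac14$. Thus the theorem cannot be proved by moving along the jump. Theorem~\ref{thm:dec} gives the path
\[
(3,2,0)\ \to\ (\tfrac52,\tfrac52,0)\ \to\ (\tfrac32,\tfrac52,1).
\]
In the opposite order, the same two transfers would cross the partial equilibrium of the pair $\{1,2\}$.

\subsection{Convex Entropies that Violate the Data Processing Lemma}

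Let $Z_1,\ldots,Z_n$ be independent exponential random variables with means $p_1^*,\ldots,p_n^*$. For a set of states $W$ write $Z(W)=\sum_{i\in W}Z_i$, and similarly $p(W)$ and $p^*(W)$. For a nonempty set $V$ define
\[
\kappa(W)=\E\min\{Z(W),Z(V)\},\qquad H_V(P)=\max_W\bigl\{p^*(V)\,p(W)-\kappa(W)\bigr\},
\]
where $W$ runs over all sets of states. Let $P^V$ be $P^*$ conditioned on $V$. For a single state $V$ and uniform $P^*$, the bound $H_V\leq0$ is the inequality of \cite[Proposition~2.1]{Tea} for the complete graph. The argument with the two neighbours of $W$ below follows that paper.

\begin{proposition}\label{prop:HV}
The convex piecewise linear function $H_V$ satisfies the partial equilibria criterion on the complete graph, and $H_V(P^V)=0$.
\end{proposition}

\begin{proof}
Let $Z$ be exponential with mean $\mu$ and independent of an integrable random variable $X$. Integration by parts gives
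\begin{equation}\label{exp}
\E(X+Z)_+-\E X_+=\mu\Pr(X+Z>0),\qquad \E X_+-\E(X-Z)_+=\mu\Pr(X-Z>0).
\end{equation}
Fix $W$, $j\in W$ and $k\notin W$. Put $D=Z(V)-Z(W)$, so that $\kappa(W)=p^*(V)-\E D_+$. We show that
\begin{equation}\label{super}
\frac{\kappa(W)-\kappa(W\setminus j)}{p_j^*}\ \geq\ \Pr(D>0)\ \geq\ \frac{\kappa(W\cup k)-\kappa(W)}{p_k^*}.
\end{equation}

The left numerator is $\E(D+Z_j)_+-\E D_+$. If $j\in V$, then $D$ is independent of $Z_j$, and by (\ref{exp}) the left side equals $\Pr(D+Z_j>0)$. If $j\notin V$, then $D+Z_j$ is independent of $Z_j$, and the left side equals $\Pr(D>0)$.

The right numerator is $\E D_+-\E(D-Z_k)_+$. In the same way, the right side equals $\Pr(D>0)$ if $k\in V$ and $\Pr(D-Z_k>0)$ if $k\notin V$. This proves (\ref{super}).

Put $\ell_W(P)=p^*(V)p(W)-\kappa(W)$ and $\theta=p_j^*/(p_j^*+p_k^*)$. The mass of $W$ under $E_{jk}P$ is $(1-\theta)p(W\setminus j)+\theta p(W\cup k)$. By (\ref{super}), $\kappa(W)\geq(1-\theta)\kappa(W\setminus j)+\theta\kappa(W\cup k)$. Therefore
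\[
\ell_W(E_{jk}P)\leq(1-\theta)\ell_{W\setminus j}(P)+\theta\,\ell_{W\cup k}(P)\leq H_V(P).
\]
If $W$ contains both states of a pair or neither, equilibration of that pair does not change $\ell_W$. Hence $H_V(E_{jk}P)\leq H_V(P)$ for all pairs.

Finally, $\ell_W(P^V)=p^*(W\cap V)-\kappa(W)\leq0$, since $\min\{Z(W),Z(V)\}\geq Z(W\cap V)$. Equality holds for $W=\emptyset$.
\end{proof}

\begin{proposition}[Condition (C1) is exact for cycles]\label{prop:cycle}
Suppose that the transitions of a $P^*$-stochastic matrix $A$ between different states form a single simple cycle, of any length at least two. Then (\ref{DPI}) holds for all $P$ and all continuous convex universal Lyapunov functions if and only if $A$ satisfies (C1).
\end{proposition}

\begin{proof}
Sufficiency is part of Theorem~\ref{thm:H}. Let $w$ be the flux around the cycle, and let $a_{jj}+a_{kk}<1$ for two of its states. By (\ref{cyc}) this means
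\[
w>\frac{p_j^*p_k^*}{p_j^*+p_k^*}=\E\min\{Z_j,Z_k\}.
\]
Let $V$ be the arc of the cycle from $j$ to $k^-$, both included. By (\ref{cyc}),
\[
AP^V=P^V+\frac{w}{p^*(V)}(e_k-e_j).
\]
For $W=(V\setminus j)\cup k$ we have $\kappa(W)=p^*(V\setminus j)+\E\min\{Z_j,Z_k\}$. Hence
\[
H_V(AP^V)\geq\ell_W(AP^V)=w-\E\min\{Z_j,Z_k\}>0=H_V(P^V).
\]
By continuity the inequality persists for positive distributions near $P^V$.
\end{proof}

For any $P^*$ and any two states $j,k$, we can take the cycle of length two with $w$ slightly above $p_j^*p_k^*/(p_j^*+p_k^*)$. It is reversible, and its least eigenvalue $a_{jj}+a_{kk}-1$ is an arbitrarily small negative number. Thus, \emph{for every $n\geq2$ and every positive $P^*$, neither the bound $1$ in (C1) nor the lower bound $0$ on the eigenvalues can be lowered}. If two coordinates of $P^*$ are equal, the same example shows that the weight $1/2$ of $AP$ in Corollary~\ref{cor:main} cannot be increased.

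\subsection{Bipartite Mechanisms}

The spectral condition is also exact for a whole class of chains, if nonconvex functions are admitted. This class includes birth and death chains and nearest neighbour walks on boxes in a cubic lattice.

\begin{proposition}[Condition (C2) is exact for reversible bipartite chains]
Let $A$ be a reversible $P^*$-stochastic matrix whose transition graph $G$ (without loops) is connected and bipartite, $n\geq2$. Then (\ref{DPI}) holds for all $P$ and all continuous $H$ satisfying the criterion on $G$ if and only if $A$ has no negative eigenvalues.
\end{proposition}

\begin{proof}
Again only necessity needs a proof. Choose signs $s_i=\pm1$ that are opposite at the ends of each edge. Put $d_{ij}(P)=s_i(x_i(P)-x_j(P))$, which is symmetric in $i,j$ on the edges, and
\[
H(P)=\max\Bigl\{0,\ \min_{\{i,j\}\in G}d_{ij}(P)\Bigr\}.
\]
Consider an equilibration step from $P$ to $P'$ that moves mass from $j$ to $k$ along an edge, with $H(P')>0$. Since $x_j(P')\geq x_k(P')$ and $d_{jk}(P')>0$, we have $s_j=1$ and $s_k=-1$. Undoing the step raises $x_j$ and lowers $x_k$, so it decreases none of the numbers $d_{il}$. Hence $H(P)\geq H(P')$, and $H$ satisfies the criterion.

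Let $-\lambda<0$ be the least eigenvalue of $A$. The matrix $\mathrm{diag}(s)(I-A)\,\mathrm{diag}(s)$ is nonnegative and irreducible, and its largest eigenvalue is $1+\lambda$. By the Perron--Frobenius theorem there is a vector $v$ with $Av=-\lambda v$ and all $s_iv_i>0$. Its coordinates sum to zero, because $-\lambda\neq1$. For small $\varepsilon>0$ take $P=P^*-\varepsilon v$. Then $H(P)=0$, while $H(AP)=H(P^*+\varepsilon\lambda v)>0$.
\end{proof}

\subsection{Energy Release by Mixing}

By Theorem~\ref{thm:dec}, if a $P^*$-stochastic matrix maps $P$ to $P'$, then at most $n(n-1)/2$ equilibration steps lead from $P$ to $(P+P')/2$. No auxiliary memory is needed.

Assign arbitrary energies to the states. The final mean energy is affine in the parameter $\theta$ of each step. So each step can be either completed or omitted without raising that energy. Consequently, \emph{complete equilibrations of pairs release at least half of the energy that any $P^*$-stochastic matrix can release}. For uniform $P^*$ this says that the diffusively accessible free energy of plasma physics is at least half of the Gardner free energy, for any number of cells, when all pairs of cells may be mixed. The inequality was observed in \cite{KF} for two cells, where it is an equality, and for three cells.

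\section{General $H$-Theorem for Nonlinear Kinetics}\label{sec:GMAL}

\subsection{Generalized Mass Action Law with Complex Balance}

We use GMAL as in \cite{G14}, with unit volume and constant kinetic factors. The composition $N$ belongs to an open convex set $U\subseteq\R^n$. The thermodynamic Lyapunov function $H$ is of class $C^2$ on $U$ and has a positive definite Hessian. The complexes are distinct vectors $y_1,\ldots,y_q\in\R^n$, and $Y$ is the matrix with these columns. With the Boltzmann factors $u_l(N)=\exp(y_l,\nabla H(N))$, the kinetic equation is
\begin{equation}\label{GMAL}
\frac{\D N}{\D t}=v(N)=\sum_{j\neq l}\varphi_{lj}\,u_j(N)\,(y_l-y_j),\qquad\varphi_{lj}\geq0 .
\end{equation}
Complex balance means that $\sum_j\varphi_{lj}=\sum_j\varphi_{jl}$ for each $l$. The kinetic factors then have a cycle decomposition on the set of complexes, and
\begin{equation}\label{GMALcyc}
v(N)=-\sum_ly_l\sum_{C\ni l}w_C\bigl(u_l(N)-u_{l^-}(N)\bigr).
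\end{equation}
Linked pairs, the numbers $w_l=\sum_{C\ni l}w_C$, the matrix $K$ and the systems carried by a graph $G$ are defined as before. The range of $K$ is spanned by the vectors $e_j-e_k$ with $j,k$ linked.

An \emph{equilibration step} on $\{j,k\}$ is now a passage inside $U$ of the form
\[
N'=N+m(y_k-y_j),\qquad m\geq0,\qquad u_j(N')\geq u_k(N').
\]
The derivative of $H$ in the direction $y_k-y_j$ is $\ln u_k-\ln u_j$, and it increases strictly along this direction. So a step does not cross the partial equilibrium, and $H$ does not increase in it.

A function $F$ on $U$ satisfies the \emph{partial equilibria criterion on $G$} if it does not increase in the steps on the edges of $G$. For convex $F$, when $H$ attains its minimum on each reaction line in $U$, this is the criterion of \cite{G14,G19}: the minimizer of $H$ on each such line also minimizes $F$.

\subsection{Finite Decomposition of the Euler Step}

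Let $\delta_N$ be the maximum of $|u_j(N)-u_k(N)|$ over the linked pairs. For $\tau>0$ define the compact convex set
\[
\mathcal Z(N,\tau)=\bigl\{N-\tau Yg:\ g\in\operatorname{range}K,\ \ |g_l|\leq w_l\delta_N,\ \ g_l\leq w_lu_l(N)\text{ for all }l\bigr\}.
\]
Put $J_{jl}(M)=(\nabla u_j(M),y_l)$. We call $\tau$ \emph{admissible at $N$} if $\mathcal Z(N,\tau)\subset U$ and one of the following conditions holds for all $M\in\mathcal Z(N,\tau)$:
\begin{itemize}
\item[(N1)] $\tau\sum_lw_l\,|J_{jl}(M)-J_{kl}(M)|\leq1$ for all linked $j,k$;
\item[(N2)] $\tau\,(Kf,J(M)Kf)\leq(f,Kf)$ for all $f\in\R^q$.
\end{itemize}
For a master equation, $J=\mathrm{diag}(1/p_l^*)$, and these are conditions (C1) and (C2) for $I+\tau Q$. By Proposition~\ref{prop:cycle}, their constants cannot be improved in general. On a compact subset of $U$, all sufficiently small $\tau$ are admissible.

\begin{theorem}\label{thm:decGMAL}
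Let (\ref{GMAL}) satisfy the complex balance condition, and let $\tau$ be admissible at $N$. Then $N+\tau v(N)$ is obtained from $N$ by equilibration steps on linked pairs of complexes, each pair being used at most once.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:transfers} with $x=u(N)$, and put $N_S=N-\tau Yg(S)$. By (\ref{g2}), all $N_S$ belong to $\mathcal Z(N,\tau)$. By (\ref{g1}) and (\ref{GMALcyc}), $N_T=N+\tau v(N)$. Fix a nonempty $S\subseteq T$ and write $g=g(S)$. Then
\[
u(N_S)=x-\tau\bar Jg,
\]
where $\bar J$ is the mean of $J$ over the segment $[N,N_S]$. This mean inherits (N1) or (N2).

Under (N1), choose $(j,k)\in S$ with $x_j-x_k=\delta(S)$. By (\ref{g2}),
\[
u_j(N_S)-u_k(N_S)\geq\delta(S)\Bigl(1-\tau\sum_lw_l|\bar J_{jl}-\bar J_{kl}|\Bigr)\geq0 .
\]

Under (N2), write $g=Kf$. Then $(g,f)=(f,Kf)$, and (\ref{g3}) gives $(f,Kf)\leq(g,x)$. Hence
\[
\sum_{(j,k)\in S}m_{jk}\bigl(u_j(N_S)-u_k(N_S)\bigr)=(g,x)-\tau(Kf,\bar JKf)\geq0 .
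\]

In both cases $S$ contains a pair with $u_j(N_S)\geq u_k(N_S)$. For this pair, $N_S$ is obtained from $N_{S\setminus\{(j,k)\}}$ by an equilibration step with $m=\tau m_{jk}$. We order $T$ from the end, as in Theorem~\ref{thm:dec}.
\end{proof}

Under detailed balance the linked pairs are just the reactions. For longer cycles their chords cannot be omitted. Consider the linear cycle $1\to2\to3\to4\to1$ with uniform $P^*$ at $P=(1,3,4,2)/10$. Its velocity is proportional to $(1,-2,-1,2)$, so $p_3+p_4$ increases. No equilibration step from $P$ on a side of the square increases this sum. The local equivalence theorem of \cite{G14} should accordingly be read with the chords included. Its proof does introduce them.

\subsection{General $H$-Theorem for GMAL}

\begin{theorem}\label{thm:HGMAL}
Let $G$ be a graph on the complexes, and let $F:U\to\R\cup\{+\infty\}$ be lower semicontinuous. The following are equivalent.
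\begin{enumerate}
\item[(a)] $F$ satisfies the partial equilibria criterion on $G$.
\item[(b)] $F$ is nonincreasing along the solutions in $U$ of every system (\ref{GMAL}) with complex balance carried by $G$.
\item[(c)] For every such system, $F(N+\tau v(N))\leq F(N)$ whenever $\tau$ is admissible at $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:decGMAL} shows that (a) implies (c).

Assume (c), and take a solution on $[0,t]$. The field $v$ is of class $C^1$. So the Euler polygons with step $t/r$ converge to the solution, and for large $r$ they stay in a compact subset of $U$. The step is then admissible at all their nodes. Lower semicontinuity gives $F(N(t))\leq F(N(0))$, which is (b).

Assume (b), and consider a nontrivial step from $N$ to $N'$ on an edge $\{j,k\}$. Take the system with $\varphi_{jk}=\varphi_{kj}=1$ and no other reactions. We have $u_j>u_k$ on $[N,N')$. So the solution starting at $N$ either reaches $N'$ or tends to it. In both cases $F(N')\leq F(N)$.
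\end{proof}

For the classical mass action law, one time step serves a whole reaction polyhedron, however close to its boundary the trajectory comes. Let $U$ be the positive orthant and $H(c)=\sum_ic_i(\ln(c_i/c_i^*)-1)$. Let the complexes have nonnegative integer coordinates. Then $u_l(c)=\prod_i(c_i/c_i^*)^{y_{li}}$ is a monomial. A reaction polyhedron is the intersection of the closed orthant with a translate of the span of the reaction vectors.

\begin{corollary}
Consider a mass action system that is complex balanced at $c^*$ and carried by $G$. Let $\mathcal P$ be a bounded reaction polyhedron, and put
\[
\Lambda=\max_{c\in\mathcal P}\ \max\Bigl\{\max_i\sum_lw_l\frac{\partial u_l}{\partial c_i}(c),\ \ \max_j\sum_lw_l\,(\nabla u_j(c),y_l)\Bigr\}.
\]
If $2\tau\Lambda\leq1$, the Euler scheme $c\mapsto c+\tau v(c)$ maps the positive points of $\mathcal P$ to positive points of $\mathcal P$. Every function that satisfies the criterion on $G$, in particular $H$, is nonincreasing along the iterations.
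\end{corollary}

\begin{proof}
Let $c\in\mathcal P$ be positive and let $M=c-\tau Yg\in\mathcal Z(c,\tau)$. The vector $Yg$ lies in the span of the reaction vectors. Since $y_{li}u_l=c_i\,\partial u_l/\partial c_i$,
\[
M_i\geq c_i-\tau\sum_ly_{li}w_lu_l(c)\geq c_i(1-\tau\Lambda)\geq c_i/2 .
\]
Thus $M$ is a positive point of $\mathcal P$. All $J_{jl}(M)$ are nonnegative, so the left side of (N1) is at most $2\tau\Lambda$. Theorem~\ref{thm:decGMAL} applies.
\end{proof}

\section{Generalization: Arbitrary State Spaces}\label{sec:gen}

Our conditions do not involve the number of states, and this allows a passage to the limit. Let $(\Omega,\mu)$ be a probability space, with $\mu$ playing the role of $P^*$. Let $\mathcal D\subset L^1(\mu)$ be the set of probability densities. A \emph{Markov operator} is a positivity preserving linear operator $A$ on $L^1(\mu)$ that preserves integrals and satisfies $A1=1$. For a measurable set $V$ of positive measure, let $E_Vf$ be equal to the mean of $f$ over $V$ on $V$, and to $f$ outside $V$.

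\begin{theorem}
Let $H:\mathcal D\to\R\cup\{+\infty\}$ be convex and lower semicontinuous in the $L^1$ norm. The following are equivalent, each being required for all $f\in\mathcal D$.
\begin{enumerate}
\item[(a)] $H(E_Vf)\leq H(f)$ for every $V$ of positive measure.
\item[(b)] $H(A_tf)\leq H(f)$ for every strongly continuous semigroup $A_t$ of Markov operators and all $t\geq0$.
\item[(c)] $H(\frac12(f+Af))\leq H(f)$ for every Markov operator $A$.
\item[(d)] $H(Af)\leq H(f)$ for every Markov operator $A$ that is self-adjoint and has nonnegative spectrum on $L^2(\mu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). Take a finite partition of $\Omega$ into sets of positive measure, and let $E$ be the conditional expectation onto it. It is the product of the operators $E_V$ over the cells, so $H(Ef)\leq H(f)$.

The densities that are constant on the cells form a simplex. On it $H$ satisfies Definition~\ref{def:PEC} for the complete graph, by convexity and by (a) for unions of two cells. The operator $EAE$ acts on this simplex as a $P^*$-stochastic matrix, where $P^*$ consists of the measures of the cells. If $A$ is as in (d), this matrix is reversible and has no negative eigenvalues. Theorem~\ref{thm:H} gives
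\[
H\bigl(\tfrac12(Ef+EAEf)\bigr)\leq H(f)\quad\text{in case (c)},\qquad H(EAEf)\leq H(f)\quad\text{in case (d)}.
\]
Choose partitions for which $Ef\to f$ and $EAf\to Af$ in $L^1$. Markov operators are contractions, so $EAEf\to Af$. Lower semicontinuity gives (c) and (d).

Assume (c). The operators $R(s)=(I+A_{2s})/2$ form a strongly continuous family of contractions with $R(0)=I$. On the domain of the generator of $A_t$, the derivative $R'(0)$ equals this generator. Chernoff's product formula \cite{Chernoff} states that under these conditions $R(t/r)^rf\to A_tf$ as $r\to\infty$. This gives (b).

Finally, (b) implies (a) by taking $A_t=e^{-t}I+(1-e^{-t})E_V$ and letting $t\to\infty$. Also (d) implies (a), because $E_V$ is an orthogonal projector.
\end{proof}

On spaces without atoms, monotonicity under conditional expectations is known to be much more restrictive; see the results on law invariance in \cite{CG}. The theorem above allows any atoms, and so covers countable chains as well as diffusions with an invariant probability measure.

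\section{Discussion}

The partial equilibria criterion was designed for infinitesimal changes of a distribution, but it controls finite jumps as well. The data processing lemma can fail for a universal Lyapunov function. It always holds, however, for a step that is made with probability one half, and for two steps of a reversible chain. In nonlinear kinetics with complex balance, one admissible time step makes the Euler scheme respect all the Lyapunov functions given by the criterion. These include the nonsmooth functions of \cite{G19}, for which an estimate through second derivatives of the Lyapunov function is not available.

The decomposition depends on the distribution, as does the local equivalence of \cite{G13}. The lazy cycle shows that it cannot in general be replaced by a factorization of the matrix.

Conditions (C1) and (C2) have optimal constants and are exact for the two classes of chains in Section~\ref{sec:ex}. We have not described all matrices for which the criterion implies (\ref{DPI}); products of the matrices treated here also have this property. One natural question remains open. For reversible chains, (C2) is equivalent to $\|2A-I\|\leq1$ in the norm $(\sum_ip_i^2/p_i^*)^{1/2}$. We do not know whether this inequality alone is sufficient without detailed balance.

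\end{document}
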